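# CONVEX QUADRATIC PROGRAMMING BY A SINGLE LINEAR PROGRAM OF POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper concerns nonlinear problems that can be exchanged, exactly, for one linear program. The model for such an exchange is the treatment of linear ratios by Charnes and Cooper [5]. Isbell and Marlow [11] had maximized a ratio by a sequence of linear programs, each depending on the last. Charnes and Cooper homogenized the variables and moved the denominator into the constraint matrix. This left at most two linear programs, which can be written down by copying the data. Quadratic programming is the natural test of how far such an exchange extends, since its solutions are still piecewise rational in the data.

Several partial answers are known. Mangasarian [13] solved linear complementarity problems by one linear program for certain matrices derived from Z-matrices. Ben-Tal and Nemirovski [4] gave small linear programs that approximate conic quadratic ones. Convex quadratic programming is solvable in polynomial time [12], so the constructions of Valiant [16] and of Avis, Bremner, Tiwary and Watanabe [1] apply to it. These, however, act on the binary digits of the data, and their size grows with the number of digits. Real linear objectives over a fixed rational polytope are treated in [19], by a difference of two linear programs. Cui, Li and Miao [7] solve separable convex quadratic programs in a number of operations that depends only on the encoding length of the constraint matrix. In the opposite direction, De Loera, Haddock and Rademacher [9] reduced linear programming to a nearest-point problem.

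Our object is to show that every convex quadratic program, and every monotone linear complementarity problem, can be replaced by one linear system of polynomial size. The system depends only on the dimensions. Each of its coefficients is $0$, $\pm1$ or, up to sign, an entry of the data. For all real data satisfying the convexity or monotonicity hypothesis, it projects exactly onto the solution set. No definiteness, boundedness or nondegeneracy is assumed. For nonempty bounded constraint sets we then extend the result to the maximization of quadratic functionals that are only quasi-concave.

The proof has two parts. First, any adaptive sequence of linear feasibility tests is merged into one system. This repeats the homogenization of [5], in a manner related to disjunctive programming [3]. Second, the quadratic problem is solved by polynomially many tests whose coefficients remain simple functions of the data. The count rests on a nonlinear version of a lemma of Goemans, which Radzik [15] used to analyze the Isbell–Marlow (Newton) iteration. We also borrow the idea of looking ahead from [8], and that of leaping over long ranges of scale from [17].

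## QUADRATIC MODELS AND LINEAR PATTERNS

We consider the program

$$\text{(1.1)}\qquad \text{maximize } F(x)=c^Tx-\tfrac12x^TQx\quad\text{over } X=\{x:\ Ax\le b,\ x\ge0\},$$

where $A$ is $m\times n$ and $Q$ is symmetric. It is a *convex program* when $Q$ is positive semidefinite. We also consider the complementarity problem

$$\text{(1.2)}\qquad s=Mx+q,\qquad x,s\ge0,\qquad x^Ts=0,$$

where $M$ is $n\times n$. It is *monotone* when $x^TMx\ge0$ for all $x$.

Let $\zeta\in\mathbb R^N$ list the data. A *pattern* is a system of linear equations and weak inequalities, with some variables marked, in which every coefficient and right side is one of the symbols $0,\pm1,\pm\zeta_i$. Its *size* is the total number of variables, constraints and nonzero entries. At a given $\zeta$ it defines a polyhedron, and it *describes* the projection of that polyhedron on the marked variables.

A *procedure* is a Turing machine that is told only the dimensions. Its sole access to the data is to write a pattern and learn whether that pattern is feasible at $\zeta$.

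**THEOREM 1:** Suppose that, for every $\zeta$ in a set $\mathcal D$, a procedure halts within $T\ge N$ steps and outputs a pattern with a prescribed number of marked variables. Then one can construct, in time polynomial in $T$, a single pattern that describes the same set as this output at every $\zeta\in\mathcal D$. All its constraints are homogeneous except one, $t=1$.

**PROOF:** Stop the machine after $T$ steps. By padding, write each test, and the output, as a system $Gy\le h$ of fixed dimensions. Each entry has the form $\sum_{i=0}^N(b_i^+-b_i^-)\zeta_i$, where $\zeta_0=1$ and the $b_i^\pm$ are bits. The usual simulation of machines by circuits gives a circuit of polynomial size that computes the bits of the output. Its gates are constants, NOT gates, AND gates and test gates. A test gate receives the bits of a system, and has value $1$ exactly when that system is feasible.

Give each gate two variables $p^0,p^1\ge0$. The one whose superscript is the value of the gate at $\zeta$ is called *live*, and the other *dead*. The constraints will force every dead variable to vanish. Whenever we need the product of the value of a gate and a variable $u$, we use a new variable $w$ with

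$$\text{(2.1)}\qquad -p^1\le w\le p^1,\qquad -p^0\le u-w\le p^0 .$$

If the dead variable vanishes, (2.1) says precisely that $w$ is the required product and that the live variable is at least $|u|$.

For a constant gate, set the dead variable to zero. For a NOT gate with input $\alpha$, impose $p^0\le p^1_\alpha$ and $p^1\le p^0_\alpha$. For an AND gate with inputs $\alpha,\beta$, impose $p^1\le p^1_\alpha$, $p^1\le p^1_\beta$ and $p^0\le p^0_\alpha+p^0_\beta$. For a test gate, take new vectors $y,u$ and impose

$$\text{(2.2)}\qquad Gy\le hp^1,\qquad u\ge0,\qquad G^Tu=0,\qquad h^Tu\le-p^0 .$$

For the output system impose $Gy\le ht$ and $t=1$. All products with bits are expressed through (2.1), so the result is a pattern.

Take any feasible point. We show, from the first gate to the last, that the dead variables vanish. This is clear for Boolean gates. At a test gate the products are exact, by induction. Hence $p^1>0$ exhibits a solution of the tested system, and $p^0>0$ exhibits a proof of its infeasibility. This completes the induction, and it follows that the output system holds.

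Conversely, take a solution of the output system and set all dead variables to zero. Treat the gates from last to first. The constraints already treated ask only that the live variable of the present gate be large enough. Fix such a value. At a test gate, satisfy (2.2) by scaling a feasible point or a Farkas certificate, with the other vector zero. The remaining constraints of the gate ask only that live variables of earlier gates be large enough. We thus reach a feasible point. Q.E.D.

## NUMBERS WITH SHORT NAMES

A *name* for a real number $a$ is a pattern that describes, at the given $\zeta$, the line $w=au$ in two marked variables. A named number can serve as a coefficient in a test, by inserting a copy of its name for each use. In particular a procedure can compare named numbers and decide linear dependence among named vectors.

Sums, differences, products and quotients are named by joining names, and sizes then add, up to a constant. A rational number of $k$ bits has a name of size $O(k)$. If a system $Gy=r$ with named coefficients has a unique solution, then $Gy=ru$, $w=y_j$ names its $j$th coordinate.

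We call a name *short* if its size is polynomial in the size of the input to the task at hand. Bases of subspaces and entries of Schur complements have short names, since they come from linear systems. An iteration, on the other hand, may double sizes at every step, and we shall have to prevent this.

Logarithms are to base 2. A *dyadic interval* is an interval $[2^i,2^{i+1})$ with $i$ an integer.

**LEMMA 1:** Fix $\zeta\in\mathbb R^N$. As $a$ ranges over the numbers $a\ge2$ that have names of size at most $L$, the values $\log a$ meet at most $K=O(N\log(NL))$ dyadic intervals. The implied constant is absolute.

**PROOF:** Put $u=1$ in a name for $a$, and apply Cramer's rule to a minimal face of the resulting polyhedron. This gives $a=f(\zeta)/g(\zeta)$ with $g(\zeta)\ne0$, where $f$ and $g$ are minors. They are integer polynomials of degree at most $L$, and the absolute values of the coefficients of each sum to at most $2^L$.

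Suppose that $2k$ intervals are met. Using every second one, choose $a_i=f_i(\zeta)/g_i(\zeta)$ for $1\le i\le k$, with $\log a_1\ge1$ and $\log a_{i+1}\ge2\log a_i$. Any two of the $2^k$ products $\prod_{i\in S}a_i$ differ by a factor of at least 2. Distinct families of these products therefore have distinct sums. Hence the $2^{2^k}$ families of the polynomials

$$\prod_{i\in S}f_i\prod_{i\notin S}g_i,\qquad S\subseteq\{1,\dots,k\},$$

also have distinct sums. Each sum is determined by at most $(kL+1)^N$ integer coefficients, of absolute value at most $2^{kL+k}$. Thus

$$2^k\le(kL+1)^N(kL+k+2),$$

which gives $k=O(N\log(NL))$. Q.E.D.

Below, $K$ denotes this bound for a size large enough to cover the numbers under discussion and their ratios.

**LEMMA 2:** Let $e_1,\dots,e_p>0$ have names of size at most $L$, and let $e_{k+1}\le e_k/2$. Suppose that, whenever $i<k<p$,

$$\text{(3)}\qquad e_{k+1}\le e_k^2/e_i\quad\text{or}\quad e_p>e_k^2/e_i .$$

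Then $p=O(K^2)$.

**PROOF:** Put $l_k=-\log e_k$. Group the indices $k<p$ according to the dyadic interval containing $l_p-l_k$. There are at most $K$ groups, each made of consecutive indices. Let $i$ be the first index of a group and $k>i$ another. Then $l_p-l_k>\frac12(l_p-l_i)$, which excludes the second alternative in (3). So $l_{k+1}-l_i\ge2(l_k-l_i)$. By Lemma 1 the group has at most $K+1$ members. Q.E.D.

**LEMMA 3:** Suppose that a routine, given a named $h>0$, either rejects $h$ or returns a number $e\in[0,h/2]$ with a name of size at most $L$. Let $e_1\ge0$ have such a name. With $O(K^4)$ calls, on names of size $O(L)$, we can find a number, either $e_1$ or a returned one, that is zero or is at most some rejected $h$.

**PROOF:** At stage $k$, submit $e_k^2/e_i$ for every $i\le k$, and let $e_{k+1}$ be the least number returned. Stop as soon as a number of the required kind is at hand. This happens, in particular, if $e_k$ itself is rejected. The terms before the last satisfy the hypotheses of Lemma 2. Q.E.D.

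## APPROXIMATION WITHOUT SQUARE ROOTS

The natural bounds on the variables of a quadratic problem are square roots, for which no names are available. We now show how to work with their squares. Let

$$Y=\{y\in\mathbb R^d:\ Gy=r,\ y\ge0\}$$

be nonempty, with named coefficients. A procedure finds a vertex by trying to add the equations $y_j=0$ one after another. Every vertex has a short name determined by its support, *however the vertex was found*. We always use that name.

Given a named $y\in Y$, a procedure can also find a vertex $v$ with

$$\text{(4)}\qquad v\le(d+1)y .$$

Start from $(y,1)$. While the last coordinate is positive, choose a vertex $v$ supported within the support of the current vector. Subtract the largest multiple of $(v,1)$ that preserves nonnegativity. Each step makes a new coordinate vanish, so there are at most $d+1$ steps. The multipliers sum to one, and the vertex with the largest multiplier satisfies (4). At each stage the multipliers solve a nonsingular triangular system in the coordinates of $y$ and of the vertices, so their names are short. If $Y$ is bounded, the remainder is zero and we have written $y$ as a convex combination of vertices.

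For weights $a\ge0$ write $a[y]=\max_j a_jy_j^2$, and put $\beta=2(d+1)$.

**LEMMA 4:** Given named weights $w\ge0$, a procedure can, in polynomial time, either find a vertex $v$ with $w[v]\le\beta^2$ or establish that no $y\in Y$ has $w[y]\le1$.

**PROOF:** Put $\tau_j=w_j^{-1/2}$, possibly infinite. A named positive number can be compared with $\tau_j$ by squaring. For each $j$ keep a list $e_1,e_2,\dots$ of numbers exceeding $\tau_j$, initially empty. Let $h_j$ be the least number above $\tau_j$ of the form $e_k^2/e_i$, $i\le k$, from that list. For an empty list put $h_j=\infty$.

Test whether some $y\in Y$ has $y\le h$. If not, then none has $y\le\tau$. Otherwise (4) gives a vertex $v\le(d+1)h$. If $v\le\beta\tau$, return it. If not, choose $j$ with $v_j>\beta\tau_j$, append $v_j/\beta$ to list $j$, and repeat.

The new entry has a short name and lies in $(\tau_j,h_j/2]$. Each list satisfies (3): the first alternative holds if $e_k^2/e_i>\tau_j$, and the second holds otherwise. By Lemma 2 there are $O(dK^2)$ repetitions. Q.E.D.

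**LEMMA 5:** A procedure can do each of the following in polynomial time.

(i) Given named weights $a,w\ge0$ such that $w[y]\le1$ for some $y\in Y$, find a vertex $v$ with $w[v]\le\beta^2$ and with $a[v]\le2\beta^2a[y]$ for every such $y$.

(ii) Given a named positive semidefinite quadratic form $H$, find a named number between $\inf_YH$ and $128d^3\inf_YH$.

**PROOF:** (i) Lemma 4 gives a first vertex $v$, and we put $e_1=a[v]$. Given $h>0$, apply Lemma 4 with the weights $\max(w_j,2\beta^2a_j/h)$. If it finds a vertex $v$, then $w[v]\le\beta^2$, and we return $a[v]\le h/2$. Otherwise we reject $h$, and then $h<2\beta^2a[y]$ whenever $w[y]\le1$. Lemma 3 now gives the result.

(ii) Symmetric elimination gives $H(y)=\sum_{k\le d}a_k\ell_k(y)^2$, where the $a_k\ge0$ and the coefficients of the linear forms $\ell_k$ have short names. Adjoin variables $u_k,u_k'\ge0$ with $u_k-u_k'=\ell_k(y)$. Give both the weight $a_k$, and give $y$ the weight zero. Apply (i) in dimension $3d$, with $w=0$. The value of $H$ at the vertex found is at most $d\cdot2(6d+2)^2\inf_YH$. Q.E.D.

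## THE MONOTONE PROBLEM

Let (1.2) be monotone, so that $N=n^2+n$. Write $z=(x,s)$, and let $\bar\jmath$ be the index paired with $j$, so that $x_i$ and $s_i$ are partners. Put

$$P=\{z\ge0:\ s=Mx+q\},\qquad g(z)=x^Ts,\qquad B(z,z')=\sum_j z_jz'_{\bar\jmath}.$$

For any two points satisfying the equations of $P$, monotonicity gives

$$\text{(5)}\qquad g(z)+g(z')-B(z,z')=g(z-z')\ge0 .$$

Assume for now that $P$ is nonempty. A feasible monotone problem has a solution [6, Theorem 3.1.2]. The solutions form a union of faces of $P$, so some vertex is a solution.

We use the transformation of [5], normalizing one coordinate at a time:

$$Y_j=\{(y,t)\ge0:\ y=(x,s),\ s=Mx+tq,\ y_j=1\}.$$

The set $Y_j$ is empty exactly when $z_j$ vanishes throughout $P$. Call a pair, and its two indices, *active* if both $Y_j$ and $Y_{\bar\jmath}$ are nonempty. The other pairs contribute nothing to $g$ on $P$.

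A *box of level* $\mu$ is a family of positive numbers $U_j$, for active $j$, such that $U_jU_{\bar\jmath}=\mu$ and every solution satisfies $z_j\le U_j$. A procedure stores a box through names for $\mu$ and for the squares $U_j^2$ with $j\le n$. Put $C=512(2n+1)^3$.

**LEMMA 6:** Given a vertex $v$ of $P$ with $\gamma=g(v)>0$, a procedure finds a box of level $C\gamma$ in polynomial time.

**PROOF:** On the subspace $s=Mx+tq$ define

$$H(y,t)=t^2+\frac{B(v,y)^2}{\gamma^2}+\frac{g(y-tv)}{\gamma}.$$

The last numerator equals $\xi^TM\xi$, where $\xi$ is the $x$-part of $y-tv$. Written in this way, $H$ is positive semidefinite on the whole space. For each active $j$, Lemma 5(ii) gives a number $\nu_j$ between $\inf_{Y_j}H$ and $(C/4)\inf_{Y_j}H$.

Let $z$ be a solution. By (5), the nonnegative numbers $B(v,z)$ and $g(z-v)$ sum to $\gamma$, so $H(z,1)\le2$. If $z_j>0$, then $(z,1)/z_j\in Y_j$. Hence

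$$\text{(6.1)}\qquad \nu_jz_j^2\le C/2 .$$

Next take $(y,t)\in Y_j$ and $(y',t')\in Y_{\bar\jmath}$. Using the Cauchy–Schwarz inequality twice, we find

$$\begin{aligned}1\le B(y,y')&=B(y-tv,\,y'-t'v)+tB(v,y')+t'B(v,y)-2tt'\gamma\\&\le2\sqrt{g(y-tv)\,g(y'-t'v)}+tB(v,y')+t'B(v,y)\\&\le2\gamma\sqrt{H(y,t)\,H(y',t')}.\end{aligned}$$

Therefore

$$\text{(6.2)}\qquad \nu_j\nu_{\bar\jmath}\ge1/(4\gamma^2).$$

By (6.1) and (6.2), the numbers $\sqrt{C/(2\nu_j)}$ are finite upper bounds on the solutions, and their product over each pair is at most $C\gamma$. Raise one bound in each pair to obtain equality. Q.E.D.

**LEMMA 7:** Given a box and a rational $\varepsilon\in(0,1)$, a procedure can select, in polynomial time, one bound in each active pair so that multiplying the selected bounds by $\varepsilon$ gives a box.

**PROOF:** Take the affine space defined by $s=Mx+q$ and by $z_j=0$ for all $j$ with $Y_j$ empty. Write its projection on the active coordinates as $v+\operatorname{range}E$, where $v$ and $E$ are named and $E$ has independent columns. Divide coordinate $j$ by $U_j$. Since all the products $U_jU_{\bar\jmath}$ are equal, (5) holds on the scaled space, with sums over active pairs. In particular $g$ is convex there.

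With $D=\operatorname{diag}(U_j)$, the orthogonal projection on the scaled space is

$$\pi(w)=D^{-1}\bigl[v+E(E^TD^{-2}E)^{-1}E^TD^{-2}(Dw-v)\bigr].$$

Each coefficient of this affine map has a sign we can determine and a square with a short name. The coefficients are at most $\sqrt n$ in absolute value, because the space contains a scaled solution. Comparisons therefore give them to any prescribed number of binary places in polynomial time. For $w$ in the unit cube, the coordinates of $\pi(w)$ are at most $1+\sqrt{2n}\le3n$ in absolute value.

Let $\sigma_j$ be the minimum over the unit cube of the convex function

$$\max\Bigl\{g(\pi(w)),\ \ \varepsilon-\pi(w)_j,\ \ \max_k\bigl(-\pi(w)_k\bigr)\Bigr\}.$$

If a solution has $z_j\ge\varepsilon U_j$, then $\sigma_j\le0$. Put $\delta=\varepsilon^2/(40n^2)$. If both $\sigma_j$ and $\sigma_{\bar\jmath}$ were at most $\delta$, the projections $p,p'$ of two minimizers would satisfy

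$$(\varepsilon-\delta)^2-6n^2\delta\le B(p,p')\le g(p)+g(p')\le2\delta ,$$

which is false.

A convex function that can be evaluated to any precision can be minimized over a cube, to a given additive error, in oracle-polynomial time [10, Theorem 4.3.13]. Compute both minima to within $\delta/3$, and select an index whose estimate exceeds $\delta/2$. Its minimum is positive, as required. Q.E.D.

We now combine these steps. Find a vertex of $P$. Unless it is a solution, form a box by Lemma 6. Choose any set $Z$ containing one index of each active pair; this is a guess at the coordinates that vanish in a solution. Then repeat the following round, in which $U$ is the current box and $\mu$ its level.

1. Apply Lemma 5(i) to $P$, with $w_j=U_j^{-2}$ for active $j$, with $a_j=U_j^{-2}$ for $j\in Z$, and with all other weights zero. If the vertex $v$ found has $g(v)=0$, stop.
2. If $\hat\mu=Cg(v)<\mu$, obtain a box $\hat U$ of level $\hat\mu$ from Lemma 6. For active $j\le n$, replace $U_j$ by the median of $U_j\hat\mu/\mu$, $\hat U_j$ and $U_j$. Choose its partner so that the product is $\hat\mu$.
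3. Apply Lemma 7 with $\varepsilon=1/(2C^2)$.
4. Form the new $Z$ by taking, from each active pair, an index whose bound fell by the larger factor during this round.

Step 2 increases no bound. Each new bound is at least the smaller of the corresponding bounds in $U$ and $\hat U$, so the result is again a box.

**LEMMA 8:** The procedure stops at a solution after $O(n^5\log^3(2n))$ rounds, and it runs in time polynomial in $n$.

**PROOF:** Consider first the names. Every level has the form $Cg(v)\varepsilon^i$ for a vertex $v$. In steps 2 and 3, a stored square is kept, or is replaced by one that depends only on a vertex, or is multiplied by $(\hat\mu/\mu)^2$ or $\varepsilon^2$. Through $T$ rounds, therefore, all names have size polynomial in $n$ and $T$. Lemma 1 applies with $K=O(n^2\log(2nT))$.

Suppose that $T$ rounds are completed without stopping. Fix a vertex solution $z^*$. Let $U^k,\mu_k,Z_k$ be the values at the start of round $k$, and put

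$$\Lambda_k=\log\frac{\mu_k}{\mu_{k+1}},\qquad \Delta_j^k=\log\frac{2U_j^k}{z_j^*}\quad(j\text{ active},\ z_j^*>0).$$

These numbers are at least 1, and $\Delta_j^k$ does not increase with $k$. By Lemma 1, applied to $\mu_k/\mu_{k+1}$ and to $(2U_j^k/z_j^*)^2$, each of the two families meets at most $K$ dyadic intervals.

Let $\theta=\max_{j\in Z_k}z_j^*/U_j^k$. In step 1 we may compare with $z^*$. This gives $v_j\le\beta U_j^k$ for all active $j$, and $v_j\le\sqrt2\beta\theta U_j^k$ on $Z_k$, where $\beta=2(2n+1)$. Hence $g(v)\le C\theta\mu_k$, and in particular $\theta>0$. Steps 2 and 3 then give $\mu_{k+1}\le\theta\mu_k/2$. For an index $j\in Z_k$ attaining $\theta$, this reads

$$\text{(7.1)}\qquad \Delta_j^k\le\Lambda_k .$$

For $k\ge2$, that index was placed in $Z_k$ by step 4 of the preceding round. Thus

$$\text{(7.2)}\qquad \Delta_j^{k-1}-\Delta_j^k\ge\Lambda_{k-1}/2 .$$

Call round $k\ge2$ *slow* if $\Lambda_k<2\Lambda_{k-1}$, and charge it to this index $j$. In a slow round, (7.1) and (7.2) give $\Delta_j^{k-1}\ge\frac54\Delta_j^k$. Since $(5/4)^4>2$, each index is charged at most $4K$ times. There are thus at most $4nK$ slow rounds. In the other rounds $\Lambda_k$ at least doubles, so at most $K$ of them occur in succession. Consequently

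$$T\le(4nK+1)(K+1).$$

This gives the stated bound on $T$. The bound on the time follows from Lemmas 5–7. Q.E.D.

We can now state the principal result.

**THEOREM 2:** For each $n$ one can construct, in time polynomial in $n$, a pattern in the entries of $M$ and $q$ that describes the solution set of (1.2) for every real monotone $M$ and every real $q$.

**PROOF:** A procedure first tests $P$. If $P$ is empty, it outputs an infeasible pattern. Otherwise it finds a named solution $z^*$ by Lemma 8. For $z\in P$, (5) gives $g(z)=g(z-z^*)+B(z,z^*)$, a sum of two nonnegative terms. We thus recover the familiar description [6] of the solution set,

$$z\in P,\qquad (M+M^T)(x-x^*)=0,\qquad B(z,z^*)=0 .$$

The procedure outputs this system with the names inserted. Theorem 1 turns the procedure into one pattern. Q.E.D.

**THEOREM 3:** For each $m,n$ one can construct, in time polynomial in $m+n$, a pattern in the entries of $Q,c,A,b$ that describes the optimal set of (1.1) for all real data with $Q$ positive semidefinite. The pattern is infeasible exactly when no optimum exists. Otherwise one of its variables equals the optimal value at every feasible point.

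**PROOF:** The Kuhn–Tucker conditions are necessary and sufficient. They form the monotone problem in $x$ and multipliers $u$ with

$$M=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}-c\\ b\end{pmatrix}.$$

Apply Theorem 2 and mark only $x$. At a solution, $F(x)=\frac12(c^Tx+b^Tu)$, which is linear in the variables. Q.E.D.

**REMARK 1:** The reduction performs no arithmetic on the data. Any strongly polynomial method for linear programming, such as that of the recent preprint [18], therefore carries over to these problems by one call. Nothing in our proofs depends on such a method.

**REMARK 2:** Charnes and Cooper close by pointing to concave numerators over convex denominators. Let $F_1$ be a concave quadratic, and let $F_2$ be a convex quadratic that is positive on a nonempty bounded $X$. Treat $\lambda\ge0$ as a further datum. Theorem 3, applied to $F_1-\lambda F_2$, gives one pattern that is feasible exactly when $\max_XF_1/F_2\ge\lambda$. No pattern can give the maximum itself, since that of $x/(x^2+2)$ on $[0,2]$ is irrational.

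## QUASI-CONCAVE FUNCTIONALS

A linear ratio with positive denominator need not be concave, but its upper level sets are convex. We now treat the quadratic functionals with this property. An example is the product of two affine functions that are nonnegative on $X$.

We use the following theorem of Ferland and Schaible [2, Chapter 6]. Suppose that a quadratic function is quasi-concave, but not concave, on a convex set with nonempty interior. Then it has a stationary point. With the origin placed there, it equals a constant plus $\langle w,w\rangle$, where the symmetric bilinear form has exactly one positive eigenvalue. Moreover, the set lies in one of the two opposite closed convex cones whose union is $\{w:\langle w,w\rangle\ge0\}$.

**THEOREM 4:** For each $m,n$ one can construct, in time polynomial in $m+n$, a pattern that describes the optimal set of (1.1) for all real data such that $X$ is nonempty and bounded and $F$ is quasi-concave on $X$.

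**PROOF:** By Theorem 1 it suffices to give a polynomial procedure. Pass to coordinates in the affine hull of $X$. If $F$ is concave there, use Theorem 3. Otherwise we may take the functional to be $f(w)=\langle w,w\rangle$ as above. Then $\langle w,w'\rangle\ge0$ for all $w,w'\in X$.

Find a named interior point $w_0$, by homogenizing the strict inequalities, and scale the form so that $f(w_0)=1$. The form $R(y)=\langle w_0,y\rangle^2-\langle y,y\rangle$ is positive semidefinite. Put $\lambda^*=\max_Xf$ and

$$Y=\{(y,t):\ t>0,\ y/t\in X,\ \langle w_0,y\rangle=1\}.$$

Because $X$ is bounded, $Y$ is a polyhedron, as in [5, Lemma 1]. It represents every point of $X$ at which $f$ is positive, and on it $f(y/t)=(1-R(y))/t^2$. For named $\lambda>0$, Lemma 8 lets us solve the convex program

$$\text{(8)}\qquad \varphi(\lambda)=\min_Y\ \bigl(R(y)+\lambda t^2\bigr).$$

The sign of $\varphi(\lambda)-1$ is that of $\lambda-\lambda^*$.

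We first locate $\lambda^*$ roughly. Put $d=m+n$, and use Lemma 3 with $e_1=1$. Given $h$, solve (8) at $\lambda=2(d+1)^2/h$, and reject $h$ if $\lambda>\lambda^*$. Otherwise we obtain $w\in X$ with $f(w)\ge\lambda$. Write it as a convex combination of at most $d+1$ vertices. Their products under the form are nonnegative, so their barycenter $\bar w$ satisfies $f(\bar w)\ge f(w)/(d+1)^2$. Return $1/f(\bar w)$, which has a short name and is at most $h/2$.

Lemma 3 thus determines $\lambda^*$ within a factor $2(d+1)^2$. Bisection then gives a short name for some $\lambda=\lambda^*(1-\eta)$ with $|\eta|\le1/20$.

We next improve such a $\lambda$. Let $(y,t)$ solve (8), and let $t^*$ be the corresponding value at $\lambda^*$. The minimum of $R$ over $Y$ for fixed $t$ is a convex function of $t$. It has the subgradients $-2\lambda t$ at $t$ and $-2\lambda^*t^*$ at $t^*$. Hence $(\lambda t-\lambda^*t^*)(t-t^*)\le0$, so $t^*/t$ lies between $1$ and $1-\eta$. Using each minimizer in the other program gives

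$$(\lambda^*-\lambda)t^{*2}\le1-\varphi(\lambda)\le(\lambda^*-\lambda)t^2 .$$

The Isbell–Marlow step $S=(1-\varphi(\lambda))/t^2$ therefore lies between $\eta\lambda^*$ and $\eta(1-\eta)^2\lambda^*$.

We modify this step to keep names short. Let $\mathcal F$ be the affine hull of the smallest face of $Y$ containing $(y,t)$. This point also minimizes the objective of (8) over $\mathcal F$. Either the last coordinate is constant on $\mathcal F$, or the minimum of $R$ on $\mathcal F$ with last coordinate $t'$ equals $a(t'-t_0)^2+r_0$. In the latter case $a>0$, because $t>0$. Treat the former case as $a=\infty$. At a parameter $\lambda'>0$, the minimum over $\mathcal F$ is then the linear fractional function

$$\text{(9)}\qquad r_0+\frac{t_0^2\lambda'}{1+\lambda'/a}=\varphi(\lambda)+\frac{t^2(\lambda'-\lambda)}{1+\omega(\lambda'-\lambda)},\qquad \omega=\frac1{a+\lambda}\in[0,1/\lambda].$$

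Take as the next iterate the number at which (9) equals 1, namely $\lambda'=\lambda+S/(1-\omega S)$. By the left side of (9), it has a short name that depends only on the face. So does $\lambda^*$, since $S=0$ there.

Write $\lambda'=\lambda^*(1-\eta')$. Our bounds give $|S/\lambda^*-\eta|\le2.1\eta^2$ and $|\lambda'-\lambda-S|\le1.5\eta^2\lambda^*$. Thus $|\eta'|\le4\eta^2$. As long as $\eta\ne0$, the number $1/(4|\eta|)$ has a short name and is at least squared by each step. By Lemma 1 the iteration reaches $\lambda^*$ within $K+1$ steps. Then (8) gives a named optimum $w^*$.

Finally, let $w$ be any optimum. The reverse Cauchy–Schwarz inequality gives $\langle w,w^*\rangle\ge\lambda^*$, and the value at the midpoint gives the opposite inequality. So $w-w^*$ is orthogonal both to $w^*$ and to itself. The form is negative semidefinite on the orthogonal complement of $w^*$, and hence $w-w^*$ lies in its kernel. Conversely, adding a kernel vector does not change $f$. The procedure outputs the linear system stating that $w\in X$ and that $w-w^*$ lies in the kernel. Q.E.D.

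## CONCLUSION

Once the data are allowed into the constraint matrix, one linear program of polynomial size can express any convex quadratic program. It can also express any quasi-concave quadratic maximization over a nonempty bounded polyhedron. Some hypothesis on the functional is needed: quadratic programming is NP-hard with one eigenvalue of the wrong sign [14], so a construction covering that case would imply P = NP. Quadratic constraints cannot be admitted either, since they produce irrational optima from rational data.

The polynomial obtained here is large, and we do not propose the construction as a practical method. The least possible size of such a linear program remains to be determined.
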